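# The Soft Margin Bound for the $p$-norm Perceptron Is Asymptotically Optimal When $p>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Cesa-Bianchi, Conconi and Gentile select from a run of the $p$-norm Perceptron a hypothesis whose risk is asymptotically at most the least expected hinge loss $D$. We show that for every $p>2$ no selection or voting rule can improve this leading term in the worst case. Any bounded finite-dimensional problem can be extended by three bounded, label-dependent attributes so that some halfspace is almost perfect, and yet, with high probability, every hypothesis of the infinite run has risk nearly $\min\{D,1/2\}$ or more. For small margins $\gamma$, an example in the three-dimensional unit ball shows that, with positive probability, all hypotheses exceed the margin error by a factor of nearly $1/\gamma$. Our distributions have infinite support and are quasi-separated. We prove that both properties, as well as $p>2$, are necessary for a permanent failure on bounded finite-dimensional data.

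## 1 Introduction

Risk bounds for linear classifiers are usually stated in terms of one of two statistics. Uniform convergence gives bounds in terms of the *margin error*, the fraction of examples with margin below $\gamma$ [11]. On-line analysis gives bounds in terms of the *soft margin*, or hinge loss, which also charges each example for its distance from the threshold. The second statistic can be about $1/\gamma$ times the first.

The on-line route was taken by Cesa-Bianchi, Conconi and Gentile [4]. They run the $p$-norm Perceptron [8, 9] once on an i.i.d. sample and choose one of its hypotheses by a penalized risk estimate. Their bound has the soft margin as its leading term, and later refinements [5] sharpen the remainder. There is a visible slack in the argument: the chosen hypothesis competes with the *best* hypothesis in, say, the first half of the run, whereas the soft margin bounds the *average* one. It is therefore natural to ask whether a smaller leading term is possible.

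Earlier work suggests that it is. The pocket convergence theorem of Gallant [7] and Muselli [13] shows that the classical Perceptron ($p=2$), sampling from a finite set, eventually visits an optimal halfspace. Diakonikolas, Kane and Manurangsi [6] approach the optimal margin error for every $p\ge2$ by restarting a mistake-bounded learner many times. In the other direction, minimizers of convex surrogate losses can lose a factor of order $1/\gamma$ [2, 12]. These lower bounds concern a single predictor, and they do not prevent a long random run from passing through a good one.

In this paper we prove lower bounds that hold for all hypotheses of one infinite run, under one fixed distribution, whenever $p>2$. Theorem 3 obtains the factor $1/\gamma$, for small $\gamma$, in three dimensions. Theorem 4 shows that the soft margin of *any* bounded problem becomes essentially the true risk after three attributes are added. These attributes depend on the label, and their range depends on the problem, on $p$ and on the desired accuracy. It follows that the optimized soft margin is the smallest valid leading term that depends only on the distribution of the unnormalized margins (Corollary 9). We make no claim about lower-order terms.

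Theorem 7 shows that the special features of our examples are necessary. Its proof extends the Perceptron cycling theorem [3] to all $p\ge2$.

## 2 Preliminaries and notation

We represent an example $(x,y)\in\mathbb R^d\times\{-1,+1\}$ by the vector $z=yx$. Examples are drawn i.i.d. from a law $P$ of bounded support, and $Z$ denotes a generic draw. Fix $2\le p<\infty$, let $q=p/(p-1)$, and let $\psi(a)=\operatorname{sign}(a)|a|^{p-1}$ act on vectors coordinatewise.

The $p$-norm Perceptron starts from the state $\theta_0=0$. In state $\theta$, the *score* of $z$ is $\psi(\theta)\cdot z$. A nonpositive score is a *mistake* and causes the update $\theta\leftarrow\theta+z$. We write $H_i$ for the hypothesis after $i$ trials and $\mathrm{er}(H_i)$ for its probability of a mistake. A *weighted vote* of hypotheses errs on $z$ when those that err on $z$ carry at least half the weight.

Thus ties count as mistakes. If ties are instead resolved in favor of a fixed label, our lower bounds apply after writing each $z$ as an example with the other label. Multiplying all examples by a positive constant changes no prediction.

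Let $g(\theta)=\nabla\frac12\|\theta\|_p^2=\psi(\theta)/\|\theta\|_p^{p-2}$, with $g(0)=0$. Then $\|g(\theta)\|_q=\|\theta\|_p$ and $g(\theta)\cdot\theta=\|\theta\|_p^2$. We use the standard inequality [8, 9]

$$\|\theta+z\|_p^2\le\|\theta\|_p^2+2g(\theta)\cdot z+(p-1)\|z\|_p^2. \tag{1}$$

The bound we study is the following [4, Section 5]. If $\|Z\|_p\le1$, then with probability at least $1-\delta$ the hypothesis selected after $t$ trials has risk at most

$$\frac1t\left(D_\gamma+\frac{p-1}{\gamma^2}+\frac1\gamma\sqrt{(p-1)D_\gamma}\right)+5\sqrt{\frac1t\ln\frac{2(t+1)}\delta}$$

for all $\gamma>0$ and $\|u\|_q\le1$, where $D_\gamma=\sum_{i\le t}(1-u\cdot Z_i/\gamma)_+$. Letting $t\to\infty$ and then $\delta\to0$ gives

$$\inf_i\mathrm{er}(H_i)\le D(P):=\inf_{v\in\mathbb R^d}\mathbb E(1-v\cdot Z)_+\qquad\text{almost surely.} \tag{2}$$

Both of our constructions use two coordinates that differ by one and grow together. For $A\ge1$ and $\tau=\pm1$, define

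$$\mathbf a(A,\tau)=\left(A+\tfrac{1+\tau}2,\ A+\tfrac{1-\tau}2\right),$$

and let $G(A)=\psi(A+1)-\psi(A)$ and $S(A)=\psi(A+1)+\psi(A)$. For $s\ge0$ and $\sigma=\pm1$ we have

$$\psi(\mathbf a(A,\tau))\cdot(s+\sigma,s-\sigma)=sS(A)+\sigma\tau G(A). \tag{3}$$

Call the sign $\sigma$ *aligned* if $\sigma=\tau$ and *opposed* otherwise. An opposed update preserves the form of the pair:

$$\mathbf a(A,\tau)+(s-\tau,s+\tau)=\mathbf a(A+s,-\tau). \tag{4}$$

The mean value theorem and the inequality $\psi(A+1)/\psi(A)\ge(A+1)/A$ give

$$G(A)\ge A^{p-2},\qquad S(A)\le(2A+1)G(A)\le3A\,G(A). \tag{5}$$

For $p>2$ the gap $G(A)$ grows with $A$. We will use it as a barrier that rises polynomially in time, while the fluctuations that could cross it are only logarithmic. The next two lemmas supply these two rates. The first is a standard drift estimate in the manner of Hajek [10].

**Lemma 1** *Let $(\xi_n)$ be adapted to $(\mathcal F_n)$, let $T$ be a stopping time, and let $b\ge0$ and $B,\lambda>0$. Assume $\xi_0\le b+B$. On $\{n<T\}$, assume that $\Delta_n=\xi_{n+1}-\xi_n\le B$, and that $\mathbb E[e^{\lambda\Delta_n}\mid\mathcal F_n]\le1$ whenever $\xi_n>b$. Then, for $0<\delta<1$, with probability at least $1-\delta$,*

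$$\xi_n\le b+B+\frac1\lambda\ln\frac{(n+2)^3}\delta\qquad\text{for all finite }n\le T.$$

*The exponential condition holds with $\lambda=\mu/B^2$ if $|\Delta_n|\le B$ and $\mathbb E[\Delta_n\mid\mathcal F_n]\le-\mu$, where $0<\mu\le B$.*

*Proof.* Let $W_n=\exp(\lambda(\xi_{n\wedge T}-b-B))$. Then $\mathbb E[W_{n+1}\mid\mathcal F_n]\le\max\{W_n,1\}$, so $\mathbb EW_n\le n+1$. By Markov's inequality, $W_n>(n+2)^3/\delta$ has probability at most $\delta/(n+2)^2$. Sum over $n$. The last assertion follows from $e^a\le1+a+a^2$ for $|a|\le1$. $\square$

**Lemma 2** *Let $J_1,J_2,\dots$ be i.i.d., each uniform on $[0,1]$ with probability $\pi>0$ and zero otherwise. For $0<\delta<1$, with probability at least $1-\delta$ the following holds for all $n$. Every sequence $1\le A_0\le\dots\le A_n$ such that*

$$A_i\ge A_{i-1}+J_i\quad\text{whenever}\quad J_i\le\frac1{6A_{i-1}}$$

*satisfies $n\le5000A_n^4/(\pi\delta)$.*

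*Proof.* For each integer $a\ge1$ let $m_a=\lceil288a^4/(\pi\delta)\rceil$. The number of $i\le m_a$ with $1/(12a)\le J_i\le1/(6a)$ is binomial with mean at least $24a^3/\delta$. By Chebyshev's inequality it is below $12a^3$ with probability at most $\delta/(6a^3)$. Hence, with probability at least $1-\delta$, this happens for no $a$.

On that event take $a=\lceil A_n\rceil$. If $n\ge m_a$, each counted $J_i$ contributes to $A_n$, so $A_n\ge1+a^2>a$, a contradiction. Thus $n<m_a$, and the claim follows from $a\le2A_n$. $\square$

## 3 A lower bound in three dimensions

We begin with an explicit example that respects the normalization of [4]. As in lower bounds for convex surrogates [2], rare examples of margin $-1$ balance frequent examples of margin $\gamma$. The additional ingredient is the growing barrier.

**Theorem 3** *For every $p>2$ and $0<\varepsilon<1$ there is $\gamma_0>0$ with the following property. If $0<\gamma\le\gamma_0$ and $0<\eta<\gamma/2$, there is a law on the unit ball of $\ell_p^3$ for which $u=(1,0,0)$ satisfies*

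$$\mathbb P(u\cdot Z<\gamma)=\eta,\qquad\mathbb E(1-u\cdot Z/\gamma)_+\le\eta/\gamma,$$

*and*

$$\mathbb P\left(\mathrm{er}(H_i)\ge(1-\varepsilon)\frac\eta\gamma\ \text{ for all }i\ge0\right)\ge(1-\varepsilon)\left(1-\frac{2\eta}\gamma\right).$$

*Proof.* Let $c=1/4$ and require $\gamma_0<\min\{c^p,\varepsilon/2\}$. Let $\sigma$ be a uniform sign and let $s$ be independent and uniform on $[0,1]$. Draw $Z$ as follows.

| Type | Example | Probability |
|---|---|---|
| toggle | $(\gamma,\ c\sigma,\ -c\sigma)$ | $2(1-\varepsilon)\eta/\gamma$ |
| outlier | $(-1,\ 0,\ 0)$ | $(1-\varepsilon/2)\eta$ |
| pump | $(0,\ c(s+\sigma),\ c(s-\sigma))$ | $\varepsilon\eta/2$ |
| starter | $(\gamma,\ 2c,\ c)$ | $1-\rho$ |

Here $\rho=\eta+2(1-\varepsilon)\eta/\gamma\le2\eta/\gamma$. Every example has $\ell_1$ norm at most one. Only outliers and pumps have margin below $\gamma$, so the margin error is $\eta$. The expected hinge loss is $\eta+(1-\varepsilon/2)\eta/\gamma\le\eta/\gamma$.

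Condition on the first example being a starter. We claim that from then on the state has the form $(U,\ c\,\mathbf a(A,\tau))$ with $U\ge-1$ and $A\ge1$. This holds after the first trial. In such a state, starters and aligned toggles have score at least $c^p-\gamma>0$, and aligned pumps have positive score by (3). An outlier is a mistake exactly when $U\ge0$. All other updates are opposed, so (4) proves the claim.

Later starters have no effect, and we delete them. The remaining examples are i.i.d., with the probabilities in the table divided by $\rho$. Let $U_n,A_n$ describe the state after $n$ of them.

Define $\lambda>0$ by $e^\lambda=(1-\varepsilon/2)/(1-\varepsilon)$. Only an opposed toggle can increase $U$. Since $e^{\lambda\gamma}-1\le\gamma(e^\lambda-1)$, on $\{U_n>0\}$ we have

$$\mathbb E\left[e^{\lambda(U_{n+1}-U_n)}\mid\mathcal F_n\right]-1\le\frac\eta\rho\Big((1-\varepsilon)(e^\lambda-1)-(1-\varepsilon/2)(1-e^{-\lambda})\Big)=0.$$

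So Lemma 1 applies to $U_n$ with $b=0$, $B=1$ and $T=\infty$.

Let $J_n$ be the value of $s$ if the $n$-th example is an opposed pump, and zero otherwise. Each sign is independent of the past, so the $J_n$ are distributed as in Lemma 2, with $\pi=\varepsilon\eta/(4\rho)\ge\varepsilon\gamma/8$. By (3) and (5), an opposed pump with $s\le1/(6A)$ is a mistake. So Lemma 2 applies to $A_n$.

Take $\delta=\varepsilon/2$ in both lemmas and substitute the second bound into the first. With probability at least $1-\varepsilon$,

$$U_n\le K\big(1+\ln(1/\gamma)\big)(1+\ln A_n)\qquad\text{for all }n,$$

where $K$ depends only on $\varepsilon$. The score of the opposed toggle is then

$$\gamma\psi(U_n)-c^pG(A_n)\le\gamma K^{p-1}\big(1+\ln(1/\gamma)\big)^{p-1}(1+\ln A_n)^{p-1}-c^pA_n^{p-2}.$$

Because $p>2$, the ratio $(1+\ln A)^{p-1}/A^{p-2}$ is bounded on $A\ge1$. Also $\gamma(1+\ln(1/\gamma))^{p-1}\to0$ as $\gamma\to0$. For small enough $\gamma_0$ the score is therefore negative for all $n$. Hence every hypothesis, including $H_0$, errs on at least one of the two toggles, each of which has probability $(1-\varepsilon)\eta/\gamma$. $\square$

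## 4 A lower bound for general distributions

The margins in Theorem 3 were chosen to suit the proof. We now start from an arbitrary problem. Adding attributes cannot increase $D(P)$, so (2) shows that the threshold $D(P)$ in the next theorem is exact.

**Theorem 4** *Let $p>2$, let $P$ be a law of bounded support on $\mathbb R^d$, and let $0<r<D(P)$ and $0<\varepsilon<1$. There is a law $\widetilde P$ of bounded support on $\mathbb R^{d+3}$, whose first $d$ coordinates have law $P$, with the following properties.*

1. *Some vector $v$ satisfies $\widetilde P(v\cdot Z<1)\le\varepsilon$.*
2. *With probability at least $1-r-\varepsilon$, all hypotheses of the infinite run on $\widetilde P$, and all their weighted votes, have risk at least $r$. If $r<1/2$, this probability is at least $1-\varepsilon$.*

We need two lemmas. The first is the usual dual form of hinge loss minimization. It finds a part of the distribution that can be misclassified forever without pushing the state in any direction.

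**Lemma 5** *If $D(P)>0$, there is a probability law $Q$ with mean zero such that $P-D(P)Q$ is a nonnegative measure.*

*Proof.* The functions $0\le f\le1$ form a convex, weakly compact subset of $L^2(P)$. The expression $\mathbb E[f(Z)(1-v\cdot Z)]$ is affine and continuous in each of $f$ and $v$. By the minimax theorem [14],

$$\max_f\inf_v\mathbb E[f(Z)(1-v\cdot Z)]=\inf_v\max_f\mathbb E[f(Z)(1-v\cdot Z)]=D(P).$$

The inner infimum on the left is $-\infty$ unless $\mathbb E[f(Z)Z]=0$, in which case it equals $\mathbb Ef(Z)$. Take a maximizer $f$ and set $dQ=f\,dP/D(P)$. $\square$

We now define $\widetilde P$. By rescaling, assume that $P$ is supported in the unit $\ell_p$ ball. Choose $\kappa>0$ with

$$3\kappa<D(P)-r,\qquad3\kappa\le\varepsilon(1-r)/2,$$

and, if $r<1/2$, also with $1-r-3\kappa\ge r$. By Lemma 5 we can write $P=(r+3\kappa)Q+(1-r-3\kappa)Q'$ for a probability law $Q'$. Set

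$$\beta=\frac6\kappa,\qquad\ell(A)=\left(\frac{A^{p-2}}{2\beta}\right)^{1/(p-1)}.$$

The function $\ell$ is increasing and 1-Lipschitz on $[1,\infty)$. Let $A_*\ge1$ be a constant to be chosen. Draw an example as follows, where the first block $\zeta\in\mathbb R^d$, the uniform sign $\sigma$ and the uniform $s\in[0,1]$ are independent given the type.

| Type | Law of $\zeta$ | Last three coordinates | Probability |
|---|---|---|---|
| target | $Q$ | $(-2,\ 0,\ 0)$ | $r$ |
| anchor | $Q$ | $(0,\ 0,\ 0)$ | $\kappa$ |
| refill | $Q$ | $(\beta,\ \sigma,\ -\sigma)$ | $\kappa$ |
| pump | $Q$ | $(0,\ s+\sigma,\ s-\sigma)$ | $\kappa$ |
| starter | $Q'$ | $(\ell(A_*)+2,\ A_*+1,\ A_*)$ | $1-r-3\kappa$ |

We write states as $(\omega,V,\mathbf a(A,\tau))$, with $\omega\in\mathbb R^d$ and $V\in\mathbb R$, and put $U=\|\omega\|_p$. A state of this form is *safe* if

$$A\ge A_*\quad\text{and}\quad U\le\ell(A)/2\le V.$$

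The roles of the types are as follows. A large $V$ makes the targets mistakes, and refills restore what these mistakes subtract from $V$. Pumps raise the level up to which refills work. Anchors keep $U$ small.

**Lemma 6** *In a safe state every target is a mistake. Moreover, let $L$ be the linear span of the support of $Q$. If $A_*$ is large enough, the following holds for every initial state $(\omega_0,V_0,\mathbf a(A_*,1))$ such that $V_0\ge\ell(A_*)$, $\|\omega_0\|_p\le2$, and $\omega_0\in\zeta_*+L$ for some $\|\zeta_*\|_p\le1$. With probability at least $1-\varepsilon/2$, all states of the run are safe.*

*Proof.* Consider a safe state. By Hölder's inequality, the first block contributes at most $\psi(U)$ in absolute value to any score. By safety and (5),

$$\psi(U)\le\psi(V),\qquad\psi(U)\le\beta\psi(\ell(A))\le G(A)/2.$$

Together with (3), (5) and $V>0$, these inequalities give the following facts.

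- A target has score at most $\psi(U)-2\psi(V)<0$.
- A starter has score at least $2\psi(V)-\psi(U)>0$.
- An aligned refill or pump has score at least $G(A)-\psi(U)>0$.
- An opposed refill has score at most $\beta\psi(V)-G(A)/2$, so it is a mistake if $V\le\ell(A)$.
- An opposed pump has score at most $(3As-1/2)G(A)$, so it is a mistake if $s\le1/(6A)$.

Let $T$ be the first time at which the state is not safe. By these facts and (4), up to and including time $T$ the state has the required form, $A_n$ is nondecreasing, and $\omega_n\in\zeta_*+L$. We control three quantities up to that time.

*The barrier.* Define $J_n$ from the opposed pumps as in Section 3, treating $\sigma=1$ as opposed once the state has ceased to be safe. Lemma 2 applies to $A_0,\dots,A_n$ for every finite $n\le T$, with $\pi=\kappa/2$.

*The deficit $\xi_n=\ell(A_n)-V_n$.* We have $\xi_0\le0$. Before time $T$, the increments lie in $[-\beta,2]$. If $\xi_n>0$, an opposed refill arrives with probability $\kappa/2$ and decreases the deficit by $\beta$. The mean increment is then at most $2-\beta\kappa/2=-1$. So Lemma 1 applies with $b=0$, $B=\beta$ and $\mu=1$.

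*The norm $U_n$.* Its increments have absolute value at most one. Suppose $n<T$ and $U_n\ge3$, and let $w=g(\omega_n)/U_n$, a unit vector of $\ell_q$. By (1), an update with first block $\zeta$ increases $U_n$ by at most

$$w\cdot\zeta+\frac{p-1}{2U_n}.$$

Fix a type other than the starter, and fix $\sigma$ and $s$. The first block contributes $U_n^{p-1}\,w\cdot\zeta$ to the score, so an update occurs exactly when $w\cdot\zeta\le a$, for some threshold $a$. Since $Q$ has mean zero,

$$\mathbb E_Q\big[(w\cdot\zeta)\mathbf 1\{w\cdot\zeta\le a\}\big]\le0\qquad\text{for every }a.$$

For anchors $a=0$, and this expectation equals $-\frac12\mathbb E_Q|w\cdot\zeta|$.

The vector $\omega_n-\zeta_*$ is a nonzero element of $L$, and

$$w\cdot(\omega_n-\zeta_*)\ge U_n-1\ge\tfrac12\|\omega_n-\zeta_*\|_p.$$

Thus the restriction of $w$ to $L$ has norm at least $1/2$. The map $w\mapsto\mathbb E_Q|w\cdot\zeta|$ is also a norm on the dual of $L$. By equivalence of norms, $\frac12\mathbb E_Q|w\cdot\zeta|\ge c_Q$, where $c_Q\in(0,1]$ depends only on $Q$ and $p$. (If $L=\{0\}$, the case $U_n\ge3$ does not occur and we take $c_Q=1$.)

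The mean increment of $U_n$ is therefore at most $-\kappa c_Q+(p-1)/(2U_n)$. So Lemma 1 applies with

$$b=\max\{3,(p-1)/(\kappa c_Q)\},\qquad B=1,\qquad\mu=\kappa c_Q/2.$$

Now use $\delta=\varepsilon/6$ in all three applications. With probability at least $1-\varepsilon/2$,

$$\max\{U_n,\ \ell(A_n)-V_n\}\le K(1+\ln A_n)\qquad\text{for all finite }n\le T, \tag{6}$$

where $K$ depends on $p,Q,\kappa,\varepsilon$ but not on $A_*$ or the initial state. Since $p>2$, we can choose $A_*$ so that $K(1+\ln A)\le\ell(A)/2$ for all $A\ge A_*$. If $T$ were finite, (6) would make the state at time $T$ safe. Hence $T=\infty$ on the event (6). $\square$

*Proof (of Theorem 4).* Fix $A_*$ as in Lemma 6. The law $\widetilde P$ has bounded support and the required marginal. With $M=\ell(A_*)+2$, the vector $v=(0,-1,M,M)$ has inner product at least $2$ with every target and every starter. The other types have total probability $3\kappa\le\varepsilon$. This proves the first assertion.

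If the first example is a starter, the resulting state meets the conditions of Lemma 6. So with probability at least $(1-r-3\kappa)(1-\varepsilon/2)\ge1-r-\varepsilon$, every hypothesis errs on every target. Every weighted vote then does the same.

Now let $r<1/2$. The first example that is not a target is a starter with probability $1-3\kappa/(1-r)\ge1-\varepsilon/2$. If targets precede it, the first of them produces a state $(\zeta,-2,0,0)$ with $\zeta\in L$. In this state every target has score at least $2^p-1>0$, and every starter has score at most $1-2^p<0$. Thus nothing changes until the starter arrives, and the starter again produces a state meeting the conditions of Lemma 6.

Consequently, with probability at least $1-\varepsilon$, each hypothesis errs either on all targets or on all starters. In any weighted vote, one of these two groups carries at least half the weight. Targets and starters each have probability at least $r$, which completes the proof. $\square$

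## 5 Conditions for convergence

Adapting a term from logistic regression [1], call $P$ *quasi-separated* if some $v$ satisfies $v\cdot Z\ge0$ almost surely and $0<\mathbb P(v\cdot Z>0)<1$. Both of our constructions have this property, with $v=(0,\dots,0,1,1)$. Both also have infinite support and require $p>2$. None of these three features can be removed.

**Theorem 7** *Let $p\ge2$ and let $P$ have bounded support in $\mathbb R^d$. Suppose that (i) the support is finite, or (ii) $P$ is not quasi-separated, or (iii) $p=2$. Then, almost surely,*

$$\inf_i\mathrm{er}(H_i)=\inf_v\mathbb P(v\cdot Z\le0).$$

The proof waits for a streak of updates on well-classified examples, an idea taken from the pocket theorem [7, 13] and also used in [6]. For case (i) we need the states to stay bounded. When $p=2$ this is the cycling theorem [3]. The following argument covers every $p\ge2$.

**Lemma 8** *Let $p\ge2$ and let $E\subset\mathbb R^d$ be finite. The states of the $p$-norm Perceptron are bounded, uniformly over all sequences of examples from $E$.*

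*Proof.* Assume that $E$ lies in the unit ball. By Carathéodory's theorem, a vector $v$ in the cone generated by a subset $E'\subseteq E$ is a nonnegative combination of linearly independent elements of $E'$. There are finitely many such independent sets. Hence the coefficients sum to at most $C\|v\|_p$, for a constant $C\ge1$ depending only on $E$ and $p$. Let $K=6(p-1)C$.

Index the states by updates. It suffices to bound $R=\|\theta_n\|_p$ when $R\ge1$ and $R\ge\|\theta_j\|_p$ for all $j\le n$. Let $w=g(\theta_n)$. List the distinct examples used so far as $z^{(1)},\dots,z^{(k)}$, in order of their last use, most recent first. Define

$$a_0=1,\qquad a_i=\max\{a_{i-1},\ w\cdot z^{(i)}\},$$

so that $1\le a_i\le R$. We claim that $a_i^2\le KRa_{i-1}$.

This is clear unless $x=w\cdot z^{(i)}>0$. In that case, let $\theta_j$ be the state just before the last use of $z^{(i)}$, so that $g(\theta_j)\cdot z^{(i)}\le0$. The convex function $\Phi(\theta)=\frac12\|\theta\|_p^2-w\cdot\theta$ is minimized at $\theta_n$. By (1),

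$$\Phi(\theta_n)\le\Phi\Big(\theta_j+\frac x{p-1}z^{(i)}\Big)\le\Phi(\theta_j)-\frac{x^2}{2(p-1)}.$$

The vector $\theta_n-\theta_{j+1}$ has norm at most $2R$ and lies in the cone generated by $z^{(1)},\dots,z^{(i-1)}$. Using also $\|\theta_j\|_p\le R$, we obtain

$$\frac{x^2}{2(p-1)}\le w\cdot(\theta_n-\theta_j)\le x+2CRa_{i-1}\le3CRa_{i-1}.$$

This proves the claim.

By induction, $a_k\le(KR)^{1-2^{-k}}$. Since $\theta_n$ lies in the cone generated by $z^{(1)},\dots,z^{(k)}$, we have $R^2=w\cdot\theta_n\le CRa_k$. These two bounds give $KR\le(CK)^{2^{|E|}}$. $\square$

*Proof (of Theorem 7).* Assume $\|Z\|_p\le1$, and let $\varphi(\theta)=\mathbb E(-g(\theta)\cdot Z)_+$. Summing (1) over the updates and taking expectations gives

$$\sum_{i<n}\mathbb E\varphi(\theta_i)\le(p-1)n/2.$$

By Fatou's lemma, $\liminf_i\varphi(\theta_i)<\infty$ almost surely.

Consider case (ii). If some $v$ has $v\cdot Z>0$ almost surely, then $D(P)=0$ and (2) proves the theorem. Otherwise, let $L$ be the span of the support of $P$. Every nonzero linear functional on $L$ is then negative at $Z$ with positive probability. For $\theta\in L$, the restriction of $g(\theta)$ to $L$ has norm $\|\theta\|_p$. By compactness, $\varphi(\theta)\ge c\|\theta\|_p$ on $L$ for some $c>0$.

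Call a state *$R$-tame* if $\|\theta\|_p\le R$ in cases (i) and (ii), and if $\varphi(\theta)\le R$ in case (iii). By Lemma 8 and the preceding remarks, almost surely there is an integer $R\ge1$ such that the state is $R$-tame at infinitely many times.

Fix $\|u\|_q=1$ and $\gamma,\varepsilon\in(0,1)$, and let $\eta=\mathbb P(u\cdot Z<\gamma)$. For an $R$-tame state $\theta$, let

$$\Gamma=\{z:u\cdot z\ge\gamma\}\quad\text{in cases (i) and (ii)},$$

$$\Gamma=\{z:u\cdot z\ge\gamma,\ \theta\cdot z\ge-R/\varepsilon\}\quad\text{in case (iii)}.$$

By Markov's inequality, $P(\Gamma)\ge1-\eta-\varepsilon$.

Suppose that the next $m$ updates from $\theta$ all use examples in $\Gamma$. In cases (i) and (ii), inequality (1) gives $(\gamma m-R)_+^2\le R^2+(p-1)m$. In case (iii), let $v_j$ be the sum of the first $j$ of these examples $z_1,\dots,z_m$. The mistake condition gives $v_{j-1}\cdot z_j\le-\theta\cdot z_j\le R/\varepsilon$, so

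$$\gamma^2m^2\le\|v_m\|_2^2\le m(1+2R/\varepsilon).$$

In all cases $m<m_0$, for an integer $m_0$ depending only on $p,R,\gamma,\varepsilon$.

Let $\mathcal E$ be the event that some hypothesis has risk at most $\eta+2\varepsilon$. While the current risk exceeds this value, the next example is a mistake in $\Gamma$ with probability at least $\varepsilon$. Since $m_0$ such trials in a row are impossible, $\mathbb P(\mathcal E\mid\mathcal F_i)\ge\varepsilon^{m_0}$ whenever $\theta_i$ is $R$-tame. By Lévy's zero-one law, these conditional probabilities converge to the indicator of $\mathcal E$. Hence $\mathbb P(\mathcal E)=1$.

Let $\gamma$ and $\varepsilon$ tend to zero, and let $u$ run through a minimizing sequence. This gives one inequality. The other holds because each $H_i$ is a halfspace. $\square$

## 6 Applications

We first identify the best leading term that can be computed from the distribution of the margins. As in (2), the comparison vector $v=u/\gamma$ may have any norm. Let $F$ be a real function of laws of bounded support on $\mathbb R$. Call $F$ *valid* if

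$$\inf_i\mathrm{er}(H_i)\le F(\text{law of }v\cdot Z)\qquad\text{almost surely}$$

for every law on the unit ball of $\ell_p^4$ and every $v\in\mathbb R^4$. If a selected hypothesis has risk at most $F+o(1)$ at every fixed confidence level, then $F$ is valid. This is so even if the remainder depends on the distribution and the selection rule knows all true risks.

**Corollary 9** *For every $p>2$, the pointwise smallest valid function is*

$$D(\nu)=\inf_{a\in\mathbb R}\int(1-am)_+\,\nu(dm).$$

*Proof.* Validity follows from (2). Conversely, let $F$ be valid, so that in particular $F\ge0$. Given $0<r<D(\nu)$, apply Theorem 4 to $P=\nu$ with $\varepsilon<1-r$. Divide the examples by a bound $R$ on their norm and take $v=(R,0,0,0)$. Then $v\cdot Z$ has law $\nu$, and $\inf_i\mathrm{er}(H_i)\ge r$ with positive probability. Hence $F(\nu)\ge r$. $\square$

For $p=2$, by contrast, Theorem 7 shows that the classification error $\nu((-\infty,0])$ is valid. The difference can be extreme. If $P$ is uniform on $\{-1,+1\}$, then $D(P)=1$. For any $p>2$ and small $\varepsilon$, Theorem 4 then gives a law in $\mathbb R^4$ on which, with probability at least $1-\varepsilon$, the $p$-norm Perceptron never reaches risk below $1/2-\varepsilon$. On the same law, the classical Perceptron almost surely reaches risk below $2\varepsilon$.

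Our second application concerns finite supports. Theorem 7 guarantees convergence there, but for $p>2$ the waiting time cannot be bounded in terms of $p$, the dimension, the margin, the margin error and the accuracy.

**Corollary 10** *Let $p,\varepsilon,\gamma,\eta$ be as in Theorem 3. For every $t$ there is a finitely supported law on the unit ball of $\ell_p^3$, with the same margin error and hinge loss for $u=(1,0,0)$, such that*

$$\mathbb P\left(\min_{i\le t}\mathrm{er}(H_i)\ge(1-\varepsilon)\frac\eta\gamma\right)\ge(1-2\varepsilon)\left(1-\frac{2\eta}\gamma\right).$$

*Proof.* Draw $N$ independent uniform points of $[0,1]$, and use their empirical law in place of the law of $s$ in Theorem 3. This changes neither the toggles nor the law of $u\cdot Z$. Among $t$ draws from these points, some index repeats with probability at most $t^2/N$. So, averaged over the $N$ points, the law of the first $t$ examples is within total variation distance $t^2/N$ of the original one.

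Choose $N$ with $t^2/N\le\varepsilon(1-2\eta/\gamma)$. For some realization of the points, each of $H_0,\dots,H_t$ then errs on a toggle with at least the stated probability. $\square$

## References

[1] A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1–10, 1984.

[2] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *29th ICML*, 2012.

[3] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26, 229–235, 1970.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. In *NIPS 14*, 2001.

[5] N. Cesa-Bianchi and C. Gentile. Improved risk tail bounds for on-line algorithms. In *NIPS 18*, 195–202, 2005.

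[6] I. Diakonikolas, D. M. Kane, and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. In *NeurIPS*, 2020. arXiv:2007.15220.

[7] S. I. Gallant. Perceptron-based learning algorithms. *IEEE Transactions on Neural Networks*, 1(2), 179–191, 1990.

[8] C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 53(3), 265–299, 2003.

[9] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43(3), 173–210, 2001.

[10] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 502–525, 1982.

[11] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 1–50, 2002.

[12] P. M. Long and R. A. Servedio. Learning large-margin halfspaces with more malicious noise. In *NIPS 24*, 2011.

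[13] M. Muselli. On convergence properties of pocket algorithm. *IEEE Transactions on Neural Networks*, 8(3), 623–629, 1997.

[14] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176, 1958.
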